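# Evolution of Hopfield Neural Networks with Any Number of Messages: A Sharp Transient Bound Independent of Network Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hopfield Neural Network (HNN) with $N$ binary neurons stores $M$ messages in a Hebbian weight matrix. For $M\le2$, its synchronous evolution under the Rectified Update Rule was recently classified into convergence, self-cycle, hetero-cycle and symmetric-cycle, and every pattern reaches its attractor within one update. We extend this size-independent description to **every number of messages**. For arbitrary messages, initial patterns and $N$, the attractor is reached within $M^{O(M)}$ updates, and every cycle satisfies a Hamming-distance condition that does not weaken as $N$ grows. We also construct networks in which convergence, or entry into a hetero-cycle, takes $M^{\Omega(M)}$ updates. The longest transient is therefore $M^{\Theta(M)}$, whereas the classical energy bound $O(MN^2)$ grows with the network. Complete proofs are in the Appendix.

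## 1 Introduction

The HNN (Hopfield, 1982) is a basic model of associative memory, and one of the few neural networks whose evolution can be studied exactly. With symmetric weights and synchronous updates, every trajectory ends in a fixed point or a cycle of length two (Goles & Olivos, 1980). What remains is to understand which of these occurs, and when.

The paper *Decoding the Symmetry of Evolution Landscapes in Hopfield Neural Networks via Rectified Update Rule In-Depth Analysis*, cited below as DSEL, answers both questions for one and two messages. By its Theorem 2, a pattern at Hamming distances $r_1,r_2$ from two messages cycles exactly when $r_1=r_2$ or $r_1+r_2=N$. One update always suffices to reach the attractor. DSEL leaves the case of more messages open.

The standard estimates lose this independence of $N$, or keep it at a very high price. The energy method (Goles et al., 1985; Floréen, 1991) gives $O(MN^2)$ updates. Grouping identical neurons removes $N$, but gives a bound doubly exponential in $M$. We determine the correct order of the exponent. The contributions are the following.

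- We prove that **every trajectory reaches its attractor within $M^{O(M)}$ updates**, with no randomness or orthogonality assumption. We also extend the cycle conditions of DSEL to a necessary condition valid for all $M$.
- We prove a **matching lower bound $M^{\Omega(M)}$**, both for convergence and for hetero-cycles.
- We deduce that, for large $M$ and $N\ge M^2$, the longest transient on at most $N$ neurons is $\min\{N,M^M\}^{\Theta(1)}$.

## 2 Rectified Update Rule

Let $\xi^1,\dots,\xi^M\in\{\pm1\}^N$ be the messages, and let

$$W=\sum_{\mu=1}^M\xi^\mu(\xi^\mu)^\top-MI .$$

In the state $V(t)=(v_i(t))$, neuron $i$ receives the input $X_i(t)=(WV(t))_i$. All neurons update together. Each takes the sign of its input, and keeps its state if the input is zero. Since inputs are integers, the rule is

$$v_i(t+1)=\operatorname{sgn}\big(X_i(t)+\tfrac12v_i(t)\big).\tag{1}$$

## 3 Theoretical Results of HNNs when Memorizing $M$ Messages

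### 3.1 Preparation

The **type** of neuron $i$ is $\tau_i=(\xi_i^1,\dots,\xi_i^M)$. Let $r_\mu$ be the Hamming distance from $V$ to $\xi^\mu$. The **overlap vector** and the **field** at neuron $i$ are

$$m(V)=\sum_iv_i\tau_i=(N-2r_\mu)_{\mu\le M},\qquad h_i=\langle\tau_i,m(V)\rangle=\sum_\mu\xi_i^\mu(N-2r_\mu).$$

**Definition 1** (Transient). *For $V=V(0)$, let $t^*(V)$ be the least $t\ge0$ with $V(t+2)=V(t)$. Let $T(M)$ be the supremum of $t^*(V)$ over all $N$, all choices of $M$ messages, and all $V$.*

### 3.2 Reformulation in Terms of Hamming Distances

Put $\theta=M-\frac12$. Since $X_i=h_i-Mv_i$, Equation 1 becomes

$$v_i(t+1)=\operatorname{sgn}\big(h_i(t)-\theta v_i(t)\big)=\begin{cases}\operatorname{sgn}h_i(t),&|h_i(t)|\ge M,\\-v_i(t),&|h_i(t)|<M.\end{cases}\tag{2}$$

We call a field **weak** if $|h_i|<M$.

For $M=2$ and $\xi^1\ne\pm\xi^2$, the types $\pm(1,1)$ and $\pm(1,-1)$ are orthogonal, so these two families of neurons evolve separately. Their fields are $\pm2(N-r_1-r_2)$ and $\pm2(r_2-r_1)$. A family with zero field flips forever, and a family with nonzero field settles in one update. This recovers Theorem 2 of DSEL. From $M=3$ onward, the families interact.

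### 3.3 Four Phenomena of Evolution

We keep the four regimes of DSEL, but allow a hetero-cycle more than one preliminary step.

- Convergence: the trajectory reaches a fixed point.
- Symmetric-cycle: $V(1)=-V$.
- Self-cycle: $V(2)=V$ and $V(1)\ne\pm V$.
- Hetero-cycle: the trajectory reaches a 2-cycle that does not contain $V$.

**Theorem 1** (Evolution with $M$ messages). *There is an absolute constant $C$ such that the following holds for all $M\ge2$, all $N$ and all messages.*

1. *Every pattern $V$ falls into one of the four regimes, with*
$$t^*(V)\le M^{CM}.$$
*For sufficiently large $M$ one can take $C=14$.*
2. *On a 2-cycle, the distances of the two states from any message differ by at most $M^{(M+3)/2}$. In both states, every oscillating neuron $i$ satisfies*
$$\Big|\sum_\mu\xi_i^\mu(N-2r_\mu)\Big|<3M^{(M+4)/2}.$$

*Proof.* See Appendix A.1. □

Part 1 cannot be obtained by counting all possible sign patterns of the fields. The hyperplanes $\langle\tau,m\rangle=0$, for $\tau\in\{\pm1\}^M$, cut $\mathbb R^M$ into $2^{(1+o(1))M^2}$ regions (Zuev, 1989). The theorem shows that one trajectory visits only $2^{O(M\log M)}$ of them.

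### 3.4 Longest Transients

**Theorem 2** (Sharpness). *For every sufficiently large $M$, some network with $M$ messages has a convergent pattern with $t^*(V)\ge M^{M/157}$. The same holds with a hetero-cycle in place of convergence.*

*Proof.* See Appendix A.2. □

**Corollary 1** (Order of the longest transient). *We have $T(M)=M^{\Theta(M)}$. Moreover, for sufficiently large $M$ and all $N\ge M^2$, the longest transient among networks with $M$ messages and at most $N$ neurons is $\min\{N,M^M\}^{\Theta(1)}$, with absolute implied constants.*

*Proof.* See Appendix A.3. □

## 4 Examples when Memorizing Three Messages

Two features of the two-message classification already fail for $M=3$. Use the types $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$ and $(-1,-1,1)$. If $s_j$ is the sum of the states of type $j$, the field of that type is $4s_j-\sum_ls_l$.

**Case 1: a longer hetero-cycle.** With $(2,3,1,2)$ neurons of the four types, Equation 2 gives the successive sums

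$$(2,1,-1,0)\to(2,-1,-1,0)\to(2,-3,-1,0)\to(2,-3,1,0).$$

The sums then stay fixed, while the last two neurons keep flipping. This is a hetero-cycle with $t^*=3$.

**Case 2: equal distances, different outcomes.** With $(4,4,2,2)$ neurons, the sums $(2,-2,0,0)$ and $(4,0,2,2)$ give the same distances $r_1,r_2,r_3$. The first pattern moves to $(4,-4,0,0)$ and cycles. The second converges to $(4,-4,-2,-2)$. Thus no exact cycle criterion can depend on the initial pattern only through its distances to the messages.

## 5 Conclusion

For any number of messages, the time to reach an attractor is bounded independently of the network size, and its worst case is $M^{\Theta(M)}$. The result has three limitations. The constants in the two exponents do not match. The lower bound is asymptotic, and the construction as written needs very large $M$. Asynchronous updates are not treated.

# Appendix

Section A contains the proofs. Section B discusses earlier work and the origin of the tools.

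## A Proofs of the Main Text

Vector norms are Euclidean, and all implied constants are absolute. A *sign vector* is an element of $\{\pm1\}^M$. The orthogonal projection onto a subspace $L$ is $\Pi_L$.

### A.1 Proof of Theorem 1

We start from a large set of transient times and repeatedly pass to subsets. On each new subset, the types of the neurons that still move lie in a smaller subspace. The loss at each stage is controlled by a ratio of lattice determinants, and these ratios telescope.

Fix a trajectory and put

$$\kappa=M^{(M+3)/2},\qquad m(t)=m(V(t)),\qquad\Delta(t)=m(t+1)-m(t).$$

#### Step 1: Energy and step sizes

Following Goles et al. (1985), define

$$Q(t)=\langle m(t),m(t+1)\rangle,\qquad E(t)=Q(t)-\theta\langle V(t),V(t+1)\rangle=\sum_i|h_i(t)-\theta v_i(t)|.$$

Let $e(t)=E(t+1)-E(t)$, and let $a(t)$ count the neurons with $v_i(t+2)\ne v_i(t)$. By symmetry and Equation 2,

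$$e(t)=\sum_i\big(v_i(t+2)-v_i(t)\big)\big(h_i(t+1)-\theta v_i(t+1)\big)\ge a(t).\tag{3}$$

Consequently

$$|Q(t+1)-Q(t)|\le e(t)+2\theta a(t)\le2Me(t).\tag{4}$$

Since $0\le E\le2MN^2$, Equation 3 gives the classical bound $t^*\le2MN^2$. In particular, one of the four regimes occurs.

**Lemma A.1.** *For every state $Z$ and time $t$,*
$$\langle m(Z)-m(t+1),m(t)\rangle\le\kappa\,|m(Z)-m(t+1)|.$$

*Proof.* The vector $w=m(Z)-m(t+1)$ is a nonnegative combination of the sign vectors $-v_i(t+1)\tau_i$. By Equation 2, each of these has inner product less than $M$ with $m(t)$. Carathéodory's theorem gives $w=\sum_jc_ju_j$, with $c_j\ge0$ and linearly independent $u_j$ from this family.

The Gram determinant of the $u_j$ is a positive integer. By Hadamard's inequality, each $u_j$ therefore has distance at least $M^{-(M-1)/2}$ from the span of the others. Hence $c_j\le M^{(M-1)/2}|w|$. Summing over at most $M$ indices proves the lemma. □

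**Proof of Part 2.** Let $m,m'$ be the overlap vectors on a 2-cycle. Apply Lemma A.1 to both transitions and add the results. This gives $|m-m'|^2\le2\kappa|m-m'|$, so $|r_\mu-r'_\mu|\le\kappa$.

An oscillating neuron, with state $v_i$ when the overlap is $m$, satisfies $v_ih_i<M$ and $-v_ih_i'<M$. Also $|h_i-h_i'|\le2\kappa\sqrt M$. Thus $|h_i|,|h_i'|<M+2\kappa\sqrt M\le3\kappa\sqrt M$. □

**Lemma A.2.** *If $D\ge64\kappa^4$ and $E(t+2)-E(t)\le D$, then $|\Delta(t)|^2\le3MD$.*

*Proof.* For every time $u$,
$$Q(u+1)-Q(u)=|\Delta(u)|^2+\langle m(u),\Delta(u)\rangle+\langle m(u+1),\Delta(u+1)\rangle .$$
Lemma A.1 with $Z=V(u)$ gives $\langle m(u),\Delta(u)\rangle\ge-\kappa|\Delta(u)|$. With Equation 4, we obtain
$$|\Delta(u)|^2\le2Me(u)+\kappa|\Delta(u)|+\kappa|\Delta(u+1)|.\tag{5}$$
Moreover, $|\Delta(u)+\Delta(u+1)|\le2\sqrt M\,a(u)\le2\sqrt M\,e(u)$. Substituting in Equation 5 gives
$$(|\Delta(u)|-\kappa)^2\le\kappa^2(1+4e(u)).$$
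Hence $|\Delta(t)|,|\Delta(t+1)|\le4\kappa\sqrt D$. A second use of Equation 5 yields $|\Delta(t)|^2\le2MD+8\kappa^2\sqrt D\le3MD$. □

#### Step 2: Selecting times with comparable energy increments

Assume $t^*\ge1$. Group the neurons by the vector $g=v_i(0)\tau_i$, and let $n_g$ be the group sizes. By induction, $v_i(t)v_i(0)$ is the same for all neurons in a group.

Therefore each increment $E(t+3)-E(t)$ is an integer combination of the $p\le2\cdot4^M$ numbers $n_gn_{g'}$ and $n_g$. Its coefficients have absolute value at most $2M$.

Suppose $q$ positive increments can be ordered so that each is at least twice the previous one. Their $2^q$ subset sums are distinct, so $2^q\le(4Mq+1)^p$. This forces $q=O(Mp^2)$. The positive increments therefore occupy $2^{O(M)}$ dyadic intervals.

It follows that there are $\varepsilon\ge1$ and a nonempty set $S_0$ of multiples of $3$ in $[0,t^*)$ such that

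$$t^*\le2^{O(M)}|S_0|,\qquad\varepsilon\le E(t+3)-E(t)<2\varepsilon\quad(t\in S_0).\tag{6}$$

The energies at distinct times of $S_0$ differ by at least $\varepsilon$. Put

$$\beta=64\kappa^4\varepsilon,\qquad R_0=\sqrt{3M\beta}\ge8M\kappa .$$

By Equation 3 and Lemma A.2, every $t\in S_0$ satisfies

$$a(t)\le E(t+2)-E(t)\le\beta,\qquad|\Delta(t)|,\ |\Delta(t+1)|\le R_0.\tag{7}$$

Let $L$ be a subspace spanned by sign vectors. Call a nonempty set $S\subseteq S_0$ **confined to $L$** if every neuron with $\tau_i\notin L$ keeps its state from time $\min S$ through time $\max S+2$. In that case write $y(t)=\Pi_Lm(t)$. The vector $m(t)-y(t)$ is constant on this time interval. Confinement passes to nonempty subsets.

#### Step 3: Bounding the energy range

**Lemma A.3** (Few radii). *If $S$ is confined to $L$, the numbers $\max\{|y(t)|,R_0\}$, for $t\in S$, occupy $O(M\log M)$ of the intervals $[2^jR_0,2^{j+1}R_0)$.*

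*Proof.* Let $t,s\in S$ satisfy $|y(t)|\ge R_0$ and $|y(s)|\ge8M|y(t)|$. Then $|y(t+1)|\le2|y(t)|$ by Equation 7. Lemma A.1 with $Z=V(s)$ gives
$$\langle y(s),y(t)\rangle\le2|y(t)|^2+2\kappa|y(s)|\le\frac{|y(s)||y(t)|}{2M}.$$

It suffices to show that at most $4M$ unit vectors in $\mathbb R^M$ can have pairwise inner products at most $1/(2M)$. Let $(G_{jl})$ be the Gram matrix of $q$ such vectors. It has trace $q$ and rank at most $M$, so $\sum G_{jl}^2\ge q^2/M$. Also $\sum G_{jl}\ge0$. Hence
$$\frac{q^2}{2M}\le\sum_{j,l}(G_{jl}+1)\Big(G_{jl}-\frac1{2M}\Big)\le2q,$$
because the off-diagonal terms are nonpositive. □

Bounded overlaps do not by themselves bound the energy range, since many neurons with weak fields may flip and cancel one another. To handle this, call $S$ **regular** if, for every neuron $i$ and each $j\in\{0,1\}$, one of the following holds:

- the field $h_i(t+j)$ is constant over $t\in S$;
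- the field $h_i(t+j)$ is weak for at most a fraction $1/(8M)$ of the times $t\in S$.

**Lemma A.4** (Energy concentration). *Let $S$ be regular and confined to $L$. Suppose $R\ge R_0$ and $|y(t)|\le2R$ on $S$. Then, for at least half of the times $t\in S$, the energy $E(t)$ lies in one interval of length $1200MR^2$.*

*Proof.* By Equation 7, $|y(t+j)|\le4R$ for $t\in S$ and $j=0,1,2$. Choose $t,t'$ independently and uniformly from $S$. For $j\in\{0,1\}$, let $B_j$ be the set of neurons whose field $h_i(t+j)$ is constant and weak on $S$.

Fix $j$. Write $x_i=v_i(t+j+1)$ and $h_i=h_i(t+j)$, with primes for the corresponding values at $t'$. Then
$$\sum_i(x_i-x_i')(h_i-h_i')=\big\langle y(t+j+1)-y(t'+j+1),\,y(t+j)-y(t'+j)\big\rangle\le64R^2.\tag{8}$$
Neurons with constant field contribute zero. If such a neuron is outside $B_j$, then also $x_i=x_i'$.

Consider a neuron with nonconstant field, and suppose $x_i\ne x_i'$. By Equation 2, its term in Equation 8 is at least $2$ unless both fields are weak. In that exceptional case it is at least $2-4M$.

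One value of $x_i$ has probability at least $1/2$. Conditioned on that value, the field is weak with probability at most $1/(4M)$. Thus, conditioned on $x_i\ne x_i'$, both fields are weak with probability at most $1/(4M)$. This gives
$$\mathbb E\big[(x_i-x_i')(h_i-h_i')\big]\ge\Pr(x_i\ne x_i').$$
By Equation 8, the expected number of neurons $i\notin B_j$ with $x_i\ne x_i'$ is at most $64R^2$.

Now split the sum $\langle V(t+1),V(t+2)\rangle$ into three parts.

- On $B_1$, every product is $-1$.
- On $B_0\setminus B_1$, the product equals $-v_i(t)v_i(t+2)$. It is $-1$ for all but at most $a(t)\le\beta$ neurons.
- Outside $B_0\cup B_1$, the sums at $t$ and $t'$ have expected absolute difference at most $256R^2$.

Also $|Q(t+1)-Q(t'+1)|\le32R^2$ and $0\le e(t),e(t')\le\beta\le R^2$. Therefore
$$\mathbb E|E(t)-E(t')|\le33R^2+258MR^2\le300MR^2.$$
Fix a value of $t'$ for which the conditional expectation is at most this bound, and apply Markov's inequality. □

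#### Step 4: Reducing the dimension

For $L$ spanned by sign vectors, let $\delta(L)$ be the covolume in $L$ of the lattice $L\cap\mathbb Z^M$, with $\delta(\{0\})=1$. Integrality and Hadamard's inequality give
$$1\le\delta(L)\le M^{(\dim L)/2}.$$
Put $\Gamma=(10\sqrt M)^M$.

**Lemma A.5** (A gap in the fields). *For every nonzero $y\in L$, there are $\lambda>0$ and a proper subspace $L'\subset L$, spanned by sign vectors, such that:*

1. *$|\langle\tau,y\rangle|\ge\lambda$ for every sign vector $\tau\in L\setminus L'$;*
2. *$|\Pi_{L'}y|\le\lambda/(8\sqrt M)$;*
3. *$M^{-1/2}\le|y|/\lambda\le(10\sqrt M)^{\dim L-\dim L'}\,\delta(L')/\delta(L)\le\Gamma$.*

*Proof.* Let $r=\dim L$ and $L_0=\{0\}$. For $j=1,\dots,r$, choose a sign vector $u_j\in L\setminus L_{j-1}$ minimizing $\lambda_j=|\langle u_j,y\rangle|$. Set
$$L_j=L_{j-1}+\mathbb Ru_j,\qquad b_j=\operatorname{dist}(u_j,L_{j-1})\le\sqrt M,\qquad\rho_j=|\Pi_{L_j}y|,$$
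with $\rho_0=0$. The component of $y$ in $L_j\cap L_{j-1}^\perp$ has length at most $(\lambda_j+\sqrt M\rho_{j-1})/b_j$. Hence
$$\rho_j\le(\lambda_j+2\sqrt M\rho_{j-1})/b_j.$$

Take the largest $j$ with $\lambda_j\ge8\sqrt M\rho_{j-1}$; the index $1$ always qualifies. Put $L'=L_{j-1}$ and $\lambda=\lambda_j$. Properties 1 and 2 follow, as does $\lambda\le\sqrt M|y|$.

We have $\rho_j\le10\sqrt M\lambda/b_j$, and $\rho_l\le10\sqrt M\rho_{l-1}/b_l$ for $l>j$. Thus
$$|y|\le\frac{(10\sqrt M)^{r-j+1}\lambda}{b_j\cdots b_r},$$
and in particular $\lambda>0$. Finally, $L'\cap\mathbb Z^M$ and $u_j,\dots,u_r$ generate a full-rank sublattice of $L\cap\mathbb Z^M$. Its covolume is $\delta(L')b_j\cdots b_r\ge\delta(L)$. This proves Property 3. □

**Lemma A.6** (Freezing). *Let $L'\subset L$, $s\ge t+1$, $D\ge64\kappa^4$ and $\sigma\ge\sqrt{3MD}$. Assume that:*

- *$E(s+2)-E(t)\le D$;*
- *neurons with $\tau_i\notin L$ keep their states on $[t,s+2]$;*
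- *$|h_i(t)|\ge8\sqrt M\sigma$ whenever $\tau_i\in L\setminus L'$;*
- *$|\Pi_{L'}m(t)|\le\sigma$.*

*Then all neurons with $\tau_i\notin L'$ keep their states on $[t+1,s+2]$.*

*Proof.* We show that $|m(u)-m(t)|\le7\sigma$ for $t\le u\le s+1$. At any time $u$ with this property, a neuron with $\tau_i\in L\setminus L'$ has a field of size at least $\sqrt M\sigma\ge M$, with the sign of $h_i(t)$. Hence $v_i(u+1)=\operatorname{sgn}h_i(t)$, which proves the lemma.

Lemma A.2 gives $|\Delta(u)|\le\sigma$ for $t\le u\le s$. This covers $u=t$ and $u=t+1$. With $z(u)=\Pi_{L'}m(u)$, it also gives $|z(t+1)|\le2\sigma$ and $|z(t+2)|\le3\sigma$.

Suppose the claim holds through a time $u$ with $t+1\le u\le s$. Then $m-z$ is constant on $[t+1,u+1]$. By Equation 4,
$$\langle z(u),z(u+1)\rangle=\langle z(t+1),z(t+2)\rangle+Q(u)-Q(t+1)\le6\sigma^2+2MD\le7\sigma^2.$$
Thus
$$|z(u+1)|^2\le2\langle z(u),z(u+1)\rangle+|\Delta(u)|^2\le15\sigma^2.$$
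It follows that $|m(u+1)-m(t)|\le|z(u+1)-z(t+1)|+\sigma\le7\sigma$. □

#### Step 5: Proof of Part 1

Start with $S=S_0$ and $L=\mathbb R^M$. Repeat the following round, in which $S$ only shrinks. The *loss* of an operation is the factor by which it divides $|S|$.

**(a) Fix the radius.** By Lemma A.3, with loss $O(M\log M)$ we may assume that
$$R\le\max\{|y(t)|,R_0\}<2R\qquad(t\in S)$$
for some $R\ge R_0$.

**(b) Make $S$ regular.** If $S$ is not regular, some nonconstant field $h_i(t+j)$ is weak on more than a fraction $1/(8M)$ of $S$. There are $2M-1$ weak values. Restrict $S$ to the most frequent one, with loss at most $16M^2$. This lowers the affine dimension of $\{m(t+j):t\in S\}$. Repeat until $S$ is regular.

The two affine dimensions, for $j=0,1$, never increase. So there are at most $2M$ such restrictions **over all rounds together**.

**(c) Restrict the energy.** By Lemma A.4, with loss at most $2$ we may assume that the energies lie in an interval of length $1200MR^2$. If $R<12M\Gamma R_0$, stop. The energies are $\varepsilon$-separated, so in this case
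$$|S|\le1+1200MR^2/\varepsilon=O(M^4\Gamma^2\kappa^4).\tag{9}$$

**(d) Pass to a smaller subspace.** Otherwise $R\le|y(t)|<2R$ on $S$. Apply Lemma A.5 to each $y(t)$, obtaining $L'(t)$ and $\lambda(t)\in[R/\Gamma,2\sqrt MR]$. With loss $O(M\log M)$, we may assume $\lambda\le\lambda(t)<2\lambda$ on $S$, for some $\lambda\ge R/\Gamma$. Put
$$D=\frac{\lambda^2}{192M^2}\ge2\beta.$$

Cut the energy interval into $O(M^3R^2/\lambda^2)$ pieces of length at most $D/2$, and keep the most populated piece. If only one time remains, stop. Otherwise let $t<s$ be the first and last remaining times. Then $E(s+2)-E(t)\le D/2+\beta\le D$.

Lemma A.6 applies with $L'=L'(t)$ and $\sigma=\lambda(t)/(8\sqrt M)$. It shows that $S\setminus\{t\}$ is confined to $L'$. Begin the next round with this set and subspace.

By Property 3 of Lemma A.5, the total loss in (d) is
$$O(M^4\log M)\,(100M)^{\dim L-\dim L'}\,\frac{\delta(L')^2}{\delta(L)^2}.\tag{10}$$
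This also holds if we stop with a single time $t$, taking $L'=L'(t)$.

**Total loss.** Each completed round lowers $\dim L$. If $L=\{0\}$, then $R=R_0$ and we stop in (c). There are therefore at most $M+1$ rounds.

The last two factors in Equation 10 telescope. If the final subspace has dimension $r$, their product over all rounds is at most $(100M)^{M-r}M^r\le(100M)^M$. Together with Equations 6 and 9, this gives

$$t^*\le2^{O(M)}\cdot(16M^2)^{2M}\cdot\big(O(M^5\log^2M)\big)^{M+1}\cdot(100M)^M\cdot O(M^4\Gamma^2\kappa^4).$$

The right side depends only on $M$ and equals $M^{(13+o(1))M}$. □

### A.2 Proof of Theorem 2

We build a counter with $\Theta(M)$ digits, each with $M^{\Omega(1)}$ values. We first realize it with real vectors and then replace those vectors by neuron types. Notation in this subsection is local.

Fix an integer $n\ge182$ with $3\cdot2^n\le M$, and put
$$d=2^{n-1},\qquad K=2^{\lfloor n/13\rfloor},\qquad B=3K/8.$$
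Thus $K\ge2^{14}$ and $B$ is a multiple of $6$.

#### Step 1: The counter

Let $\phi(x)=\operatorname{dist}(x,6\mathbb Z)$, which runs through $0,1,2,3,2,1,0,\dots$ on the nonnegative integers. A configuration is $a\in\{0,\dots,B\}^d$. Its *controls* are $c_k=\phi(a_{k+1})$ for $k<d$, and $c_d=2$. It is **admissible** if, for every $k$,
$$c_k=0\Rightarrow a_k=0,\qquad c_k=3\Rightarrow a_k=B.$$

All digits update together, as follows.

- Digit $k$ proposes $a_k+1$ if $c_k=2$ and $a_k<B$. It proposes $a_k-1$ if $c_k=1$ and $a_k>0$. Otherwise it stays.
- For $k\ge2$, a proposed value congruent to $3$ modulo $6$ is accepted exactly when $a_{k-1}=B$. One congruent to $0$ is accepted exactly when $a_{k-1}=0$.
- All other proposals are accepted.

**Lemma A.7.** *Started from $(0,\dots,0)$, the counter stays admissible. It first reaches the fixed point $(0,\dots,0,B)$ at a time $t_d\ge(K/8)^d$.*

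*Proof.* Put $t_1=B$ and $t_k=B+(B/3)t_{k-1}$. We prove the following by induction on $k$.

Suppose all digits below $k$ are zero and $(a_k,c_k)$ is $(0,2)$ or $(B,1)$. Suppose also that $c_k$ stays fixed until $a_k$ reaches the opposite end. Then $a_k$ first gets there after exactly $t_k$ updates, and the lower digits are again zero at that time. Admissibility holds throughout at all indices below $k$.

This is clear for $k=1$. For $k\ge2$, consider an upward sweep, at a moment when $a_k=6l<B$ and all lower digits are zero.

1. Two updates bring $a_k$ to $6l+2$. The lower digits do not move.
2. Digit $k$ waits for $t_{k-1}$ updates while digit $k-1$ rises to $B$.
3. Three updates bring $a_k$ to $6l+5$. The lower digits do not move.
4. Digit $k$ waits for $t_{k-1}$ updates while digit $k-1$ returns to $0$.
5. One update brings $a_k$ to $6l+6$.

Admissibility is preserved in each stage. The sweep takes $(B/6)(6+2t_{k-1})=t_k$ updates. A downward sweep is identical, because $\phi(B-x)=\phi(x)$. Finally, $t_d\ge(B/3)^d=(K/8)^d$. □

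#### Step 2: Realization with real vectors

A *unit* has a vector $u$, a positive weight $w$ and a state $x=\pm1$. A system of units has total vector $y=\sum wxu$. Each unit updates to $\operatorname{sgn}\langle u,y\rangle$.

Let $e_1,\dots,e_d,f_1,\dots,f_d$ be an orthonormal basis of $\mathbb R^{2d}$, and put $e_0=0$. Set
$$\eta=\frac1K,\qquad\gamma=\frac1{K(K+1)},\qquad w_k=(K+1)^k.$$
For $1\le j\le B$, define the following numbers.

- For $k\ge2$, let $s_{kj}=\phi(j)-\phi(j-1)$, and let $\omega_{kj}=1,\frac32,2$ according as $j\equiv1,2,0\pmod3$.
- Let $s_{1j}=0$ and $\omega_{1j}=\frac32$.
- Let $\pi_j=B+\frac32$ if $j\equiv3,4\pmod6$, and $\pi_j=\frac32$ otherwise.

Let $\vartheta_{kj}$ be a multiple of $K^{-3}$ nearest to
$$j+1-\tfrac B2+\eta\omega_{kj}+\gamma s_{kj}\big(\pi_j-\tfrac B2\big)-2(1+\eta)\mathbf 1_{k=d}.$$
Note that $|\vartheta_{kj}|\le K$.

Level $k$ consists of one *anchor*, with vector $f_k$ and weight $K^3w_k$, and $B$ *switches*. The switches have weight $w_k/2$ and vectors
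$$u_{kj}=e_k+\eta s_{kj}e_{k-1}-K^{-3}\vartheta_{kj}f_k.$$
All coordinates of these vectors are multiples of $K^{-6}$ in $[-1,1]$. Encode a configuration $a$ by setting every anchor to $+1$, and switch $(k,j)$ to $+1$ exactly when $j\le a_k$.

**Lemma A.8.** *On the encoding of an admissible configuration, one update of the units performs one update of the counter. Moreover, every unit at level $k$ satisfies $|\langle u,y\rangle|\ge K^{-3}w_k$.*

*Proof.* Direct summation, using $\phi(0)=\phi(B)=0$, gives
$$\langle y,e_k\rangle=w_k\big(a_k-\tfrac B2+(1+\eta)c_k\mathbf 1_{k<d}\big),\qquad\langle y,f_k\rangle=K^3w_k(1+\zeta_k),\quad|\zeta_k|\le K^{-4}.\tag{11}$$
This proves the claims for anchors. For a switch, $\langle u_{kj},y\rangle/w_k$ differs by at most $2K^{-3}$ from
$$(a_k+c_k-1-j)+\eta(c_k-\omega_{kj})+\gamma s_{kj}\big(a_{k-1}+(1+\eta)\phi(a_k)-\pi_j\big).\tag{12}$$
The third term is absent for $k=1$. The second term has size at most $2\eta$. The third has size at most $\gamma(B+2)\le\eta/2-\gamma$.

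**Case 1: the first term is nonzero.** It determines the sign, with margin at least $1/2$. By admissibility, this sign is the current state of the switch.

In the remaining cases the first term is zero. Admissibility then forces either $c_k=2$ and $j=a_k+1$, or $c_k=1$ and $j=a_k$. Thus the switch is the one that the counter proposes to change.

**Case 2: the first term is zero and $c_k\ne\omega_{kj}$.** The second term determines the sign, with margin at least $\gamma$. It is positive for $c_k=2$ and negative for $c_k=1$. The proposal is accepted, as required.

**Case 3: the first term is zero and $c_k=\omega_{kj}$.** These are exactly the four kinds of conditional proposal.

| Direction | $j\bmod6$ | Expression 12 divided by $\gamma$ | Switch changes exactly when |
|---|---|---|---|
| up | 3 | $a_{k-1}-B+\frac12+2\eta$ | $a_{k-1}=B$ |
| up | 0 | $-(a_{k-1}-\frac12+\eta)$ | $a_{k-1}=0$ |
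| down | 4 | $-(a_{k-1}-B+\frac12+2\eta)$ | $a_{k-1}=B$ |
| down | 1 | $a_{k-1}-\frac12+\eta$ | $a_{k-1}=0$ |

All four agree with the counter. In every case the margin is at least $\gamma/4\ge3K^{-3}$, which leaves $K^{-3}$ after the error. □

#### Step 3: Realization with binary messages

For $S\subseteq\{1,\dots,n\}$, let $\chi_S(x)=\prod_{l\in S}x_l$ on $\{\pm1\}^n$. Write $\hat g(S)=2^{-n}\sum_xg(x)\chi_S(x)$. Choose distinct sets $S_1,\dots,S_d$, each of size at least $n/2$, in nondecreasing order of size.

**Lemma A.9.** *Let $1\le k\le d$, and let $b\in[-1,1]$ be a multiple of $K^{-6}$. There are functions $g^z:\{\pm1\}^n\to\{\pm1\}$, indexed by $z\in\{\pm1\}^n$, such that:*

1. *the average of $g^z$ over $z$ is $b\chi_{S_k}$;*
2. *$\hat g^z(S_k)=b$ for every $z$;*
3. *$\hat g^z(S_l)=0$ whenever $l\ge k-6$ and $l\ne k$.*

*Proof.* None of the at most six sets immediately preceding $S_k$ contains $S_k$. For each of them, choose an element of $S_k$ that it omits. Delete the chosen elements from $S_k$, leaving a set $J$ with $|J|\ge n/2-6$.

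Since $6n/13\le n/2-7$, the number $b$ is a multiple of $2^{1-|J|}$. Hence some $\pm1$-valued function $g_0$ of the coordinates in $J$ has mean $b$. Put $g=\chi_{S_k}g_0$.

Then $\hat g(S_k)=b$, and $\hat g$ is supported on the sets $S_k\setminus A$ with $A\subseteq J$. For $A\ne\varnothing$, such a set is smaller than every $S_l$ with $l\ge k$. It also contains the chosen elements, so it is not one of the six preceding sets.

Define $g^z(x)=\chi_{S_k}(z)g(zx)$, where $zx$ is the coordinatewise product. Then $\hat g^z(S)=\chi_{S_k}(z)\chi_S(z)\hat g(S)$. All three properties follow. □

Split the $M$ coordinates into three blocks of size $2^n$, numbered $0,1,2$, and a remainder. Define a linear map $\Lambda:\mathbb R^{2d}\to\mathbb R^M$ as follows. It sends $e_k$ to $\chi_{S_k}$ in block $k\bmod2$, and $f_k$ to $\chi_{S_k}$ in block $2$. The vector of each unit has at most one nonzero coefficient assigned to each block.

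For a unit with vector $u$, and for $z\in\{\pm1\}^n$, define a type $\tau^{u,z}$.

- In a block with a nonzero coefficient, use the corresponding function $g^z$ of Lemma A.9.
- In every other coordinate, use the constant $z_1$.

The average of $\tau^{u,z}$ over $z$ is exactly $\Lambda u$.

Put $H=2MK^3$. Replace each unit of weight $w$ by $Hw$ neurons of type $\tau^{u,z}$ for every $z$. These multiplicities are integers, and the list of types defines the $M$ messages. If every neuron has the state of its unit, then
$$m=H2^n\Lambda y.$$

Suppose the units encode an admissible configuration. By Lemma A.9, a neuron belonging to a unit at level $k$ has field $H4^n(\langle u,y\rangle+\mathrm{err})$. Equation 11 bounds the error:
$$|\mathrm{err}|\le\sum_{l\le k-7}\big(|\langle y,e_l\rangle|+|\langle y,f_l\rangle|\big)\le3K^3\sum_{l\le k-7}w_l\le6K^{-4}w_k\le\tfrac12K^{-3}w_k.$$
By Lemma A.8, the field has the sign of $\langle u,y\rangle$ and size at least $HK^{-3}/2=M$. Equation 2 therefore updates the neuron to the new state of its unit.

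By induction the HNN follows the counter. By Lemma A.7, it converges with
$$t^*=t_d\ge(K/8)^d.\tag{13}$$

To obtain a hetero-cycle, add two neurons of type $(1,\dots,1)$ with opposite initial states. They contribute zero to $m$. Their fields vanish, since each $\chi_{S_k}$ has sum zero. They therefore flip forever without affecting the other neurons, and the transient is unchanged.

Finally, take the largest $n$ with $3\cdot2^n\le M$. Then $d>M/12$ and $K/8\ge(M/6)^{1/13}/16$. Equation 13 gives $t^*\ge M^{(1/156-o(1))M}$. □

### A.3 Proof of Corollary 1

The first assertion combines Theorems 1 and 2. For the second, the upper bound follows from Theorem 1 and $t^*\le2MN^2\le N^3$.

For the lower bound, put $G_n=K^{2d}$ in the notation of Appendix A.2. The network constructed there has at most
$$2+2^nH\sum_k(B/2+K^3)w_k\le2+16dMK^6(2K)^d\le MG_n$$
neurons, and its transient is at least $G_n^{1/4}$. Also $G_{n+1}\le(2K)^{4d}\le G_n^3$.

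Choose the largest $n\ge182$ with $3\cdot2^n\le M$ and $G_n\le\sqrt N$. Such an $n$ exists for large $M$, and the network has at most $M\sqrt N\le N$ neurons.

- If $n+1$ violates the first condition, the transient is at least $M^{M/157}$.
- If $n+1$ violates the second, then $G_n>N^{1/6}$ and the transient is at least $N^{1/24}$.

In both cases it is at least $\min\{N,M^M\}^{1/157}$. □

## B Related Works

### B.1 Convergence and Cyclic Dynamics

DSEL is the closest earlier classification, and the terminology for the four regimes comes from it. The period-two theorem is due to Goles & Olivos (1980). Goles et al. (1985) and Floréen (1991) bound transients through the sizes of the weights, which for Hebbian matrices gives bounds that grow with $N$.

Haken & Luby (1988) and Goles & Martínez (1989) construct exponentially long transients with freely chosen symmetric weights; Šíma & Orponen (2003) survey this area. The idea of simulating a counter with geometrically increasing weights comes from that line of work. Those bounds are measured in the number of neurons. Theorem 2 concerns Hebbian weights and is superexponential in the number of messages.

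For random messages at low load, Komlós & Paturi (1988) prove convergence in $O(\log\log N)$ steps from a neighborhood of a message. Bruck & Roychowdhury (1990) and Gayrard (2025) study the spurious fixed points that appear when more messages are stored.

### B.2 Origin of the Tools

Grouping neurons by type is the sublattice method (van Hemmen & Kühn, 1986). Lemma A.1 is an estimate of the kind introduced by Hoffman (1952). The subset-sum count in Step 2 of Appendix A.1 is Goemans' argument, as reported by Radzik (1998). The bound on nearly obtuse vectors in Lemma A.3 is a degree-two case of the polynomial method of Delsarte et al. (1977).

Lemma A.9 stores order $\log M$ bits per coordinate by using functions that are triangular with respect to set inclusion. This device comes from coin weighing and from constructions of threshold gates with large weights (Lindström, 1965; Håstad, 1994; Alon & Vu, 1997). Here it is combined with averaging over translations, which makes the feedback into the overlap vector exact.
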